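\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{center}
{\bf\LARGE Dual Loomis-Whitney inequalities\\[4pt] with redundant slices}

\vspace*{.25in}
Claude. Autonomous unpublished manuscript
\vspace*{.1in}
\end{center}

\begin{abstract}
Hao and Jog bounded the $(n-1)$st power of the volume of a convex body in $\R^n$ from below by $e^{-n}$ times a weighted product of its maximal hyperplane slices, for any directions satisfying John's condition. We study how far this constant improves when there are $\alpha n$ directions, where $\alpha$ is a fixed large integer and $n\to\infty$. In the first part, we show that independent uniform directions with equal weights give, with high probability, the constant $\exp(-n(\frac12+C\alpha^{-4/5}))$ for all convex bodies simultaneously. The Euclidean ball shows that $\frac12$ cannot be lowered. In the second part, we construct a symmetric convex body which shows that $\alpha^{-4/5}$ is the exact order of the correction for random directions. We also show that every system of $\alpha n$ directions satisfying John's condition needs a correction of order at least $1/\alpha$.
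\end{abstract}

\section{Introduction}

Geometric tomography \cite{Gar} asks what can be learned about a set from lower dimensional measurements. A basic task is to certify that a body is large from finitely many of its cross-sections. Each measurement has a cost, so one would like to know how the quality of the certificate depends on their number.

The model result is Meyer's inequality \cite{Mey}, the counterpart for slices of the projection inequality of Loomis and Whitney \cite{LW}. For a convex body $K\subseteq\R^n$ it reads
\begin{equation}\label{eq:meyer}
V_n(K)^{n-1}\ge \frac{n!}{n^n}\prod_{i=1}^n V_{n-1}(K\cap e_i^\perp),
\end{equation}
and the crosspolytope attains equality. Unit vectors $u_1,\dots,u_m$ and weights $c_1,\dots,c_m>0$ satisfy \emph{John's condition} if $\sum_j c_j\,u_j\otimes u_j=I_n$. Li and Huang \cite{LH} and Liakopoulos \cite{Lia} extended \eqref{eq:meyer}, with the same constant, to slices through a common interior point in such directions. Alonso-Guti\'errez et al.\ \cite{ABBC} obtained versions for non-orthogonal bases. Hao and Jog \cite{HJ} used entropy inequalities to treat the \emph{maximal slices}
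\[
S_K(u)=\max_{t\in\R}V_{n-1}\big(K\cap(u^\perp+tu)\big),
\]
which need not have a common point. Under John's condition they proved
\begin{equation}\label{eq:hj}
V_n(K)^{n-1}\ge e^{-n}\prod_{j=1}^m S_K(u_j)^{c_j}.
\end{equation}
They singled out the case $m>n$ as important, and observed that their constant is asymptotically tight for the coordinate directions.

To compare different choices of directions, let $\cU=(u_j,c_j)_{j\in[m]}$ be any system of unit vectors and positive weights with $\sum_jc_j=n$. Define its \emph{exponent} by
\begin{equation}\label{eq:Lambda}
\Lambda(\cU)=\sup_K\frac1n\sum_{j=1}^m c_j\lambda_K(u_j),
\qquad\text{where}\quad
\lambda_K(u)=\log\frac{S_K(u)}{V_n(K)^{(n-1)/n}}.
\end{equation}
Thus $e^{-n\Lambda(\cU)}$ is the best constant that can replace $e^{-n}$ in \eqref{eq:hj}. The constants in \eqref{eq:meyer} and \eqref{eq:hj} correspond to the exponent $1+o(1)$, however large $m$ is. On the other hand, a Euclidean ball has $\lambda_K(u)=\frac12+o(1)$ for every $u$, so no system has an exponent below $\frac12-o(1)$. Busemann's intersection inequality \cite{Bus} shows that the ball is extremal when central slices are averaged over the \emph{whole sphere}; see Paouris et al.\ \cite{PPS} for a recent approach through Gaussian slabs. The step from exponent $1$ to exponent $\frac12$ improves the resulting volume bound by a factor $\sqrt e$.

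Our goal is to find how many directions are needed to make this step. For a fixed isotropic body, most marginals are nearly Gaussian \cite{Kla}. This does not answer the question, because the body in \eqref{eq:Lambda} is chosen after the directions and may be tailored to all of them. Throughout, the \emph{random system} consists of $m=\alpha n$ independent uniform unit vectors with weights $1/\alpha$. The integer $\alpha$ is fixed and exceeds an absolute constant, and $n\to\infty$. We prove the following.

\begin{itemize}
\item \emph{Volume bounds:} Theorem \ref{thm:upper} shows that the random system has $\Lambda\le\frac12+C\alpha^{-4/5}$ with high probability. Linearly many slices therefore give an exponent arbitrarily close to that of the ball. The proof follows the marginals along the heat flow. Coarse scales are controlled by entropy, and fine scales by Fisher information.

\item \emph{Limits on the volume bounds:} Theorem \ref{thm:lower} constructs, with high probability, a symmetric convex body showing that the random system has $\Lambda\ge\frac12+c\alpha^{-4/5}$. Both estimates persist after a linear change of the directions that enforces John's condition exactly (Corollary \ref{cor:john}). Theorem \ref{thm:all} shows that \emph{every} system satisfying John's condition has $\Lambda\ge\frac12+cn/m-C/\sqrt n$ when $n\ge9$.
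\end{itemize}

The power $4/5$ has the following heuristic explanation. Put a bump of height $\epsilon$ and width $w$ on each of the $m$ marginals of a ball. This gains $\epsilon$ in the exponent and costs $\alpha\epsilon^2w$ in entropy per dimension, so the best height is about $1/(\alpha w)$. The curvatures of the bumps add with random signs, and convexity survives as long as $\epsilon w^{-2}\sqrt{\alpha w}$ is small. The two constraints meet at $w=\alpha^{-1/5}$ and $\epsilon=\alpha^{-4/5}$. The same power is the minimax rate for estimating a log-concave density on the line in squared Hellinger distance \cite{KS}, with $\alpha$ in the role of the sample size.

Section \ref{sec:volume} proves the volume bound, Section \ref{sec:limits} contains the two constructions, and Section \ref{sec:end} lists what remains open. The longer technical proofs are in the appendices.

\paragraph{Notation:} We write $[m]=\{1,\dots,m\}$, and $V_k$ for $k$-dimensional volume. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Terms $o(1)$ and $o(n)$ refer to $n\to\infty$ with $\alpha$ fixed, and are uniform in the body. \emph{With high probability} means with probability $1-o(1)$. The variables $Z$ and $G$ are standard Gaussian in $\R$ and $\R^n$, and $\gamma_s$ is the density of $\sqrt sZ$. Entropy, Fisher information and relative entropy are denoted by $h$, $I$ and $D(\cdot\|\cdot)$, and $N(X)=e^{2h(X)/n}/(2\pi e)$ is the entropy power. The sphere of radius $\sqrt n$ is $\Sp$, with uniform probability measure $\mu$. For matrices, $\|\cdot\|$ is the operator norm. Finally, we set
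\[
w=\alpha^{-1/5},\qquad \epsilon=\alpha^{-4/5}=w^4=\frac1{\alpha w}.
\]

\section{Volume bounds}\label{sec:volume}

\subsection{Background on log-concave random variables}

We use four known facts.
\begin{enumerate}
\item[(F1)] A log-concave density $f$ on $\R$ with variance $\sigma^2$ satisfies $\frac1{12}\le\sigma^2\|f\|_\infty^2\le1$ \cite{Fra}.
\item[(F2)] If $p$ is a log-concave density on $\R^n$, then $t\mapsto\log(t^n\int p^t)$ is concave on $(0,\infty)$ \cite[Theorem 2.9]{FMW}.
\item[(F3)] A centered log-concave vector $Y$ satisfies Paouris' inequality \cite{Pao,ALL}: for $q\ge1$,
\[
(\E|Y|^q)^{1/q}\le C\big(\E|Y|+q\|\Cov Y\|^{1/2}\big).
\]
\item[(F4)] Let $X$ be uniform on a convex body, and let $X_s=X+\sqrt sG$ with $G$ independent of $X$. Then $N(X_{s+t})\ge N(X_s)+t$, and $\frac{d}{ds}\log N(X_s)=I(X_s)/n$ is non-increasing \cite{DCT}. The density of $X_s$ is $e^{-V}$ with $V$ convex. Differentiating the convolution gives $\nabla V(X_s)=\E[G\,|\,X_s]/\sqrt s$ and $\|\nabla^2V\|\le1/s$.
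\end{enumerate}
The next lemma converts volume estimates into probability estimates.

\begin{lemma}\label{lem:small}
Let $Y$ have a log-concave density on $\R^n$, let $B$ be a Borel set, and let $0<\delta\le1$.
\begin{enumerate}
\item[(a)] We have $\Pb(Y\in B)\le\big(V_n(B)\,e^{-h(Y)+\delta n/2}\big)^{\delta/(1+\delta)}$.
\item[(b)] There is an absolute constant $C_1\ge1$ with the following property. Suppose that $\E|Y|^2\le\tau^2n$ with $\tau\ge1$, and that $B$ meets every ball of radius $C_1\tau\sqrt n$ in volume at most $e^{h(Y)-2\delta n}$. Then $\Pb(Y\in B)=o(1)$, at a rate depending only on $\delta$ and $\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function in (F2) vanishes at $t=1$ and has derivative $n-h(Y)$ there. Hence $\log\int p^{1+\delta}\le-\delta h(Y)+n\delta^2/2$, and H\"older's inequality gives (a).

For (b), we may center $Y$. Let $E$ be spanned by the top $k=\lceil\sqrt n\rceil$ eigenvectors of $\Cov Y$. The projection of $Y$ on $E^\perp$ has covariance of norm at most $\tau^2\sqrt n$. By (F3) with $q=n^{1/4}$, its length is at most $C\tau\sqrt n$ with probability $1-o(1)$. The projection on $E$ has length at most $n$ with probability $1-o(1)$. So $Y$ lies, with probability $1-o(1)$, in a union of $(3\sqrt n)^k=e^{o(n)}$ balls of radius $C_1\tau\sqrt n$. Apply (a) to the part of $B$ inside this union.
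\end{proof}

\subsection{Marginals along random directions}

Write $u_j=g_j/|g_j|$, where the $g_j$ are independent $\mathcal N(0,I_n/n)$ vectors. By the standard bounds for Gaussian matrices \cite{Ver}, with high probability
\begin{equation}\label{eq:frame}
\max_j\big||g_j|-1\big|=o(1),\qquad \Big\|\sum_jg_j\otimes g_j\Big\|\le5\alpha,\qquad \Big\|\sum_ju_j\otimes u_j\Big\|\le5\alpha .
\end{equation}
For a bounded function $\psi$ and $\sigma>0$, put
\[
\ell_\psi(\sigma)=\sup_{a\in\R}\log\E e^{\psi(a+\sigma Z)}.
\]
If $|\psi|\le1$, the expression under the supremum is at most $\E\psi(a+\sigma Z)+\E\psi(a+\sigma Z)^2$.

The following lemma is our main tool. It says that the $m$ numbers $x\cdot u_j$ obey a Chernoff bound as though they were independent. The bound holds for all test functions at once, so these may depend on the directions and on the body. Uniform estimates on the empirical distribution of $(x\cdot g_j)_j$ were studied by Bartl and Mendelson \cite{BM}. Here we need a different test function for each $j$, and we allow an exceptional set of small volume.

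\begin{lemma}[Proof in Appendix \ref{app:key}]\label{lem:key}
Fix $A\ge1$ and $L,\delta>0$. With high probability the following holds for all $L$-Lipschitz functions $\psi_1,\dots,\psi_m:\R\to[-1,1]$ and all $\rho\in[\frac1{20},A]$. The set of $x\in\R^n$ with
\begin{equation}\label{eq:key}
\sum_j\psi_j(x\cdot u_j)>\delta n+\sup_{\rho\le\sigma\le A}\Big[\sum_j\ell_{\psi_j}(\sigma)+n\log\frac\sigma\rho\Big]
\end{equation}
meets every ball of radius $A\sqrt n$ in volume at most $(2\pi e\rho^2)^{n/2}e^{\delta n}$.
\end{lemma}

Two simpler lemmas deal with elongated bodies and with very fine scales.

\begin{lemma}[Proof in Appendix \ref{app:var}]\label{lem:var}
Fix $b>0$ and $\alpha\ge3$. With high probability the following holds for every positive definite $\Sigma$ with $\det\Sigma\ge1$. If $\tau^2=\tr\Sigma/n$ and $\sigma_j^2=u_j\cdot\Sigma u_j$, then
\[
\text{\rm(a)}\quad\frac1m\sum_j\log\Big(1+\Big(\frac{b\tau}{\sigma_j}\Big)^{9/10}\Big)\le Cb^{9/10}+\frac{1+\log\tau}{\alpha},
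\qquad\quad
\text{\rm(b)}\quad\frac1m\sum_j\log\sigma_j\ge-\frac C\alpha .
\]
\end{lemma}

\begin{lemma}\label{lem:smooth}
For every log-concave density $f$ on $\R$ and every $b>0$,
\[
\log\|f\|_\infty\le\log\|f*\gamma_{b^2}\|_\infty+C\log\big(1+(b\|f\|_\infty)^{9/10}\big).
\]
\end{lemma}

\begin{proof}
After an affine change of variable, we may assume that $f(0)=\|f\|_\infty=1$ and $\int_0^\infty f\ge\frac12$. Then $\int_{1/4}^\infty f\ge\frac14$. If $f(\frac14)<e^{-1}$, log-concavity would give $f(z)\le e^{-4z}$ for $z\ge\frac14$, a contradiction. Hence $f(z)\ge e^{-4z}$ on $[0,\frac14]$. For small $b$ and $t=b^{9/10}$ we obtain
\[
(f*\gamma_{b^2})(t)\ge e^{-8t}\,\Pb(|Z|\le b^{-1/10})\ge1-Ct .
\]
For the remaining $b$, use $(f*\gamma_{b^2})(\frac18)\ge e^{-1}\Pb(|Z|\le\frac1{8b})\ge c/(1+b)$.
\end{proof}

\subsection{Volume bounds using random slices}

\begin{theorem}\label{thm:upper}
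There are absolute constants $C$ and $\alpha_0$ with the following property. Fix an integer $\alpha\ge\alpha_0$, and let $u_1,\dots,u_m$ be $m=\alpha n$ independent uniform unit vectors in $\R^n$. With probability tending to $1$ as $n\to\infty$, every convex body $K\subseteq\R^n$ satisfies
\[
V_n(K)^{n-1}\ge\exp\Big(-n\big(\tfrac12+C\alpha^{-4/5}\big)\Big)\prod_{j=1}^mS_K(u_j)^{1/\alpha}.
\]
\end{theorem}

\begin{proof}
We work on the intersection of finitely many events of high probability, none of which depends on $K$. Let $X$ be uniform on $K$. Translate and scale so that $\E X=0$ and $N(X)=1$, that is, $V_n(K)=(2\pi e)^{n/2}$. Let $f_j$ be the density of $X\cdot u_j$. As in \cite{HJ}, we use the identity $\|f_j\|_\infty=S_K(u_j)/V_n(K)$. It reduces the theorem to
\begin{equation}\label{eq:goal}
\mathcal L:=\frac1m\sum_j\log\big(\sqrt{2\pi}\,\|f_j\|_\infty\big)\le C\epsilon .
\end{equation}

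\emph{Step 1: Reduction to smoothed marginals.} Let $\Sigma=\Cov X$. Since Gaussians maximize entropy, $\det\Sigma\ge1$, and so $\tau^2=\tr\Sigma/n\ge1$. By (F1) and Lemma \ref{lem:var}(a) with $b=1$, we have $\mathcal L\le C-\frac12\log\tau$. We may therefore assume that $\tau\le\tau_0$, an absolute constant. Put $A=C_1(\tau_0^2+1)^{1/2}$. We shall apply Lemma \ref{lem:key} with this $A$, with $L=C\alpha$ and with $\delta=\epsilon$.

Let $s_1=w^2$. Choose $s_0=2^{-k}s_1$, with $k$ an integer, in the interval $[\alpha^{-16/9},2\alpha^{-16/9})$. Let $t_j$ be a maximum point of $f_j*\gamma_{2s_0}$, and define
\[
\Phi(s)=\frac{\sqrt{2\pi}}m\sum_j(f_j*\gamma_s)(t_j),\qquad Q(s)=2\Phi(2s)-\Phi(4s).
\]
Convolution does not increase the maximum of a function, so $\Phi(4s_0)\le\Phi(2s_0)$ and $\Phi(2s_0)\le Q(s_0)$. Now use Lemma \ref{lem:smooth}, (F1) and Lemma \ref{lem:var}(a) with $b=\sqrt{2s_0}$, for which $b^{9/10}\le2\epsilon$. Together with the concavity of the logarithm, they give
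\begin{equation}\label{eq:step1}
\mathcal L\le\log Q(s_0)+C\epsilon .
\end{equation}

The remaining estimates are expressed through the deficit in the entropy power inequality,
\[
d=N(X_{s_1})-1-s_1\in[0,\tau_0^2].
\]
For $0<s\le s_1$, (F4) gives $sI(X_s)/n\le\log N(X_s)\le N(X_s)-1\le s+d$. Thus
\begin{equation}\label{eq:fisher}
I(X_s)/n\le1+d/s .
\end{equation}

\emph{Step 2: The coarse scale.} Let $s=s_1$ and $\kappa=\sqrt{2\pi}\,(2\gamma_s-\gamma_{3s})$, so that
\[
Q(s_1)=\frac1m\sum_j\E\,\kappa(X_s\cdot u_j-t_j),\qquad |\kappa|\le\frac2w,\qquad\int\kappa^2\le\frac Cw .
\]
Suppose that $\sigma^2-s\ge\frac12$. The second difference $\gamma_{\sigma^2-s}-2\gamma_{\sigma^2+s}+\gamma_{\sigma^2+3s}$ is then uniformly at most $Cs^2=C\epsilon$ in absolute value. Hence $\E\kappa(a+\sigma Z)\le(\sigma^2-s)^{-1/2}+C\epsilon$ for all $a$. The functions $\psi_j=\frac A\alpha\kappa(\cdot-t_j)$ are bounded by $1$ for large $\alpha$. Since $1/(\alpha w)=\epsilon$, they satisfy
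\[
\sum_j\ell_{\psi_j}(\sigma)\le An\big[(\sigma^2-s)^{-1/2}+C\epsilon\big].
\]
Take $\rho=e^{-3\epsilon}N(X_s)^{1/2}$, so that $\rho^2-s\ge1+d-C\epsilon$. The function $A(\sigma^2-s)^{-1/2}+\log\sigma$ has derivative at most $-A/\sigma^2+1/\sigma\le0$ on $[\rho,A]$, so it is largest at $\sigma=\rho$. Lemma \ref{lem:key} now shows that
\[
\frac1m\sum_j\kappa(x\cdot u_j-t_j)\le(1+d)^{-1/2}+C\epsilon
\]
outside a set that meets every ball of radius $A\sqrt n$ in volume at most $e^{h(X_s)-2\epsilon n}$. By Lemma \ref{lem:small}(b), $X_s$ lies in this set with probability $o(1)$. Since $\kappa$ is bounded and $d\le\tau_0^2$, we conclude that
\begin{equation}\label{eq:step2}
Q(s_1)\le1-cd+C\epsilon .
\end{equation}

\emph{Step 3: The fine scales.} Let $s=r^2$ be one of $s_0,2s_0,\dots,s_1/2$. We claim that
\begin{equation}\label{eq:step3}
|Q(s)-Q(2s)|\le C\,\frac{r^{3/2}}{\sqrt\alpha}\cdot\frac{I(X_s)}n+o(1).
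\end{equation}
We have $Q(s)-Q(2s)=2\Phi(2s)-3\Phi(4s)+\Phi(8s)$. The Schwartz function $2\gamma_1-3\gamma_3+\gamma_7$ has vanishing moments of orders $0,1,2,3$. It is therefore a constant multiple of $\phi''$, where $|\phi|\le1$ and $\phi$ is itself the second derivative of a Schwartz function. Put $\phi_j(z)=\phi((z-t_j)/r)$, and let $p=e^{-V}$ be the density of $X_s$. Two integrations by parts give
\begin{equation}\label{eq:parts}
|Q(s)-Q(2s)|=\frac{Cr}m\Big|\sum_j\E\phi_j''(X_s\cdot u_j)\Big|=\frac{Cr}m\Big|\int\tr\big(\nabla^2p(x)\,M(x)\big)\,dx\Big|,
\end{equation}
where $M(x)=\sum_j\phi_j(x\cdot u_j)\,u_j\otimes u_j$.

Put $\Theta=\sqrt{\alpha r}\ge\alpha^{1/18}$. We show that $\|M(X_s)\|\le C\Theta$ with probability $1-o(1)$. Fix a $\frac14$-net of the unit sphere with at most $9^n$ points, so that $\|M\|$ is at most twice the maximum of $|v\cdot Mv|$ over the net. For $v$ in the net, set
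\[
y_j=\sqrt n\,v\cdot u_j,\qquad a_j=\min(y_j^2/\Theta,1).
\]
Since $\E y_j^4\le3$ and $\E e^{y_j^2/4}\le\sqrt2$, we have $\E e^{a_j^2}\le1+6/\Theta^2$ and $\E e^{(y_j^2-\Theta)_+/4}\le1+\sqrt2e^{-\Theta/4}$. Apply Chernoff's bound with failure probability $e^{-4n}$, and use \eqref{eq:frame}. With high probability, every $v$ in the net satisfies
\[
\sum_ja_j\le\frac{5m}\Theta,\qquad\sum_ja_j^2\le\frac{6m}{\Theta^2}+4n,\qquad\sum_j(y_j^2-\Theta)_+\le Cn .
\]
For $\sigma\ge\frac1{20}$ and all $a$, we have $\E\phi_j(a+\sigma Z)^2\le Cr$. Moving two derivatives on to the Gaussian density also gives $|\E\phi_j(a+\sigma Z)|\le Cr^3$. For $\psi_j=\pm a_j\phi_j$, with a common sign, it follows that
\[
\sum_j\ell_{\psi_j}(\sigma)\le C\sum_j(r^3a_j+ra_j^2)\le Cn\big(\sqrt{\alpha r^5}+1\big)\le Cn .
\]
Apply Lemma \ref{lem:key} with $\rho=\frac1{20}$ to each $v$ and each sign. The union of the exceptional sets meets every ball of radius $A\sqrt n$ in volume at most
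\[
2\,(9/20)^n(2\pi e)^{n/2}e^{\epsilon n}\le e^{h(X_s)-2\epsilon n}.
\]
By Lemma \ref{lem:small}(b), it contains $X_s$ with probability $o(1)$. For $x$ outside this union,
\[
|v\cdot M(x)v|\le\frac\Theta n\Big|\sum_ja_j\phi_j(x\cdot u_j)\Big|+\frac1n\sum_j(y_j^2-\Theta)_+\le C\Theta ,
\]
as required.

We now use convexity. Since $\nabla^2p=p\,(\nabla V\otimes\nabla V-\nabla^2V)$ and $\nabla^2V$ is positive semidefinite,
\[
|\tr(\nabla^2p\,M)|\le p\,H\,\|M\|,\qquad\text{where }H=|\nabla V|^2+\Delta V .
\]
Integration by parts gives $\E H(X_s)=2I(X_s)$, and (F4) gives $\E H(X_s)^2\le Cn^2/s^2$. Moreover $\|M\|\le5\alpha$ everywhere. By the Cauchy-Schwarz inequality, the event $\|M(X_s)\|>C\Theta$ contributes $o(n)$ to the integral in \eqref{eq:parts}. Its complement contributes at most $C\Theta I(X_s)$. This proves \eqref{eq:step3}.

\emph{Step 4: Summation.} The number of scales depends only on $\alpha$. Summing \eqref{eq:step3} and using \eqref{eq:fisher}, we get
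\[
Q(s_0)-Q(s_1)\le\frac C{\sqrt\alpha}\big(w^{3/2}+d\,s_0^{-1/4}\big)+o(1)\le C\epsilon+Cd\,\alpha^{-1/18}.
\]
When $\alpha$ is large, the term $-cd$ in \eqref{eq:step2} absorbs the last term. Hence $Q(s_0)\le1+C\epsilon$, and \eqref{eq:step1} yields \eqref{eq:goal}.
\end{proof}

\section{Limits on the volume bounds}\label{sec:limits}

\subsection{A convex body adapted to random directions}

We now show that Theorem \ref{thm:upper} is optimal up to the value of $C$, even for symmetric bodies and central slices.

\begin{theorem}\label{thm:lower}
There are absolute constants $c>0$ and $\alpha_0$ with the following property. Fix an integer $\alpha\ge\alpha_0$, and let $u_1,\dots,u_m$ be as in Theorem \ref{thm:upper}. With probability tending to $1$ as $n\to\infty$, there is an origin-symmetric convex body $K$ with
\[
V_n(K)^{n-1}\le\exp\Big(-n\big(\tfrac12+c\alpha^{-4/5}\big)\Big)\prod_{j=1}^mV_{n-1}(K\cap u_j^\perp)^{1/\alpha}.
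\]
\end{theorem}

The body is a ball with a low ridge along each of the $m$ equators. Fix a smooth even function $\chi:\R\to[0,1]$ supported in $[-1,1]$, with $\chi(0)=1$. Let $\theta>0$ be a small absolute constant; the constants $C$ in this subsection and in Appendices \ref{app:convex} and \ref{app:equator} do not depend on it. Define
\[
\eta=\theta\epsilon,\qquad\psi(z)=\eta\,\chi(z/w),\qquad F(x)=\sum_j\psi(x\cdot g_j),\qquad K=\operatorname{conv}\big\{e^{F(x)/n}x:\ x\in\Sp\big\}.
\]
The two constraints described in the introduction take the form
\begin{equation}\label{eq:balance}
\eta\,\alpha w=\theta,\qquad\eta\,w^{-2}\sqrt{\alpha w}=\theta .
\end{equation}
The body $K$ is symmetric and contains the centered ball $B$ of radius $\sqrt n$. Put $\cZ(t)=\int e^{tF}d\mu$. Before the convex hull is taken, the enclosed volume is $V_n(B)\cZ(1)$. The first lemma says that the hull adds almost nothing.

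\begin{lemma}[Proof in Appendix \ref{app:convex}]\label{lem:convex}
If $\theta$ is small enough, then with high probability $\max_{\Sp}F\le n/2$ and $V_n(K)\le(1+o(1))V_n(B)\cZ(1)$.
\end{lemma}

To measure the $j$th slice we remove the $j$th ridge, as in the cavity method for spin glasses \cite{Tal}. Let $\beta=1-1/n$, let $\mu_j$ be the uniform probability measure on $\Sp\cap u_j^\perp$, and set
\[
F_j(x)=F(x)-\psi(x\cdot g_j),\qquad\cZ_j=\int e^{\beta F_j}d\mu,\qquad W_j=\frac1{\cZ_j}\int e^{\beta F_j}d\mu_j .
\]
Since $F_j$ is independent of $u_j$, the ratio $W_j$ measures how well a random equator samples a given function. This question was studied by Klartag and Regev \cite{KR}. In our case a second moment computation suffices.

\begin{lemma}[Proof in Appendix \ref{app:equator}]\label{lem:equator}
If $\theta$ is small enough, then with high probability $W_j\ge1-o(1)$ for all but $o(m)$ indices $j$, and $\log\cZ(2)-2\log\cZ(1)\le C\theta\eta n$.
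\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
By Brunn's theorem, $S_K(u_j)=V_{n-1}(K\cap u_j^\perp)$. On $u_j^\perp$ we have $F=F_j+\eta$. Polar coordinates therefore give
\[
S_K(u_j)\ge S_B(u_j)\,e^{\beta\eta}\,W_j\cZ_j .
\]
By Lemmas \ref{lem:convex} and \ref{lem:equator}, all $j$ outside a set $J$ of size $o(m)$ satisfy
\begin{equation}\label{eq:good}
\lambda_K(u_j)\ge\frac12+\eta+\log\frac{\cZ_j}{\cZ(\beta)}+\log\frac{\cZ(\beta)}{\cZ(1)^\beta}-o(1).
\end{equation}
Let $\nu$ be the probability measure proportional to $e^{\beta F}\mu$. By Jensen's inequality,
\[
0\ge\log\frac{\cZ_j}{\cZ(\beta)}\ge-\int\psi(x\cdot g_j)\,d\nu(x).
\]
The sum of these terms over any set of indices is thus at least $-\max_\Sp F\ge-n/2$. Next, $\log\cZ$ is convex, so $\log\cZ(\beta)\ge\log\cZ(1)-\frac1n(\log\cZ(2)-\log\cZ(1))$. It follows that
\[
\log\frac{\cZ(\beta)}{\cZ(1)^\beta}\ge-\frac{\log\cZ(2)-2\log\cZ(1)}n\ge-C\theta\eta .
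\]

It remains to treat $J$. Let $\sigma_j^2$ be the variance of $X\cdot u_j$, where $X$ is uniform on $K$. By (F1) and $V_n(K)\ge1$, we have $\lambda_K(u_j)\ge-2-\sigma_j$. Since $K\subseteq\sqrt e\,B$, \eqref{eq:frame} gives $\sum_j\sigma_j^2\le Cm$. By the Cauchy-Schwarz inequality, $\sum_{j\in J}\lambda_K(u_j)\ge-o(m)$. Averaging over all $j$, we find
\[
\frac1m\sum_j\lambda_K(u_j)\ge\frac12+\eta-C\theta\eta-\frac1{2\alpha}-o(1).
\]
Choose $\theta$ so that $C\theta\le\frac14$, and then $\alpha_0$ so that $1/(2\alpha)\le\eta/4$. The right hand side is at least $\frac12+\eta/4$ for large $n$.
\end{proof}

\subsection{Directions satisfying John's condition}

Random directions satisfy John's condition only approximately, but this has no effect on the rate. Forster \cite{For} proved that if any $n$ of the vectors $u_1,\dots,u_m$ are linearly independent, then there is a matrix $T$ with $|\det T|=1$ for which the vectors $u_j'=Tu_j/|Tu_j|$ satisfy John's condition with weights $n/m$.

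\begin{corollary}\label{cor:john}
Fix a sufficiently large integer $\alpha$. Let $\cU$ be the random system, and let $\cU'=(u_j',1/\alpha)_{j\in[m]}$. With high probability, the exponents of both systems lie between $\frac12+c\alpha^{-4/5}$ and $\frac12+C\alpha^{-4/5}$.
\end{corollary}

\begin{proof}
For $\cU$, this is Theorems \ref{thm:upper} and \ref{thm:lower}. If $K'=(T^{\top})^{-1}K$, then $S_{K'}(u_j')=|Tu_j|\,S_K(u_j)$. Hence
\[
\Lambda(\cU')=\Lambda(\cU)+\frac1m\sum_j\log|Tu_j| .
\]
The last average is at least $-C/\alpha$, by Lemma \ref{lem:var}(b) with $\Sigma=T^\top T$. To bound it above, note that $|Tu_j|^{-2}=u_j'\cdot(TT^\top)^{-1}u_j'$. Concavity of the logarithm and John's condition give $\frac nm\sum_j\log|Tu_j|^{-2}\ge\tr\log(TT^\top)^{-1}=0$.
\end{proof}

A carefully designed system might do better than a random one. The next result limits the possible gain. Its proof uses mixtures of Gaussians, whose value in slicing problems is shown for instance in \cite{ENT}.

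\begin{theorem}\label{thm:all}
Let $n\ge9$, and let $\cU=(u_j,c_j)_{j\in[m]}$ satisfy John's condition. Then
\[
\Lambda(\cU)\ge\frac12+\frac cn\sum_{i,j}c_ic_j(u_i\cdot u_j)^4-\frac C{\sqrt n}\ge\frac12+\frac{cn}m-\frac C{\sqrt n}.
\]
The bound is witnessed by an origin-symmetric convex body.
\end{theorem}

\begin{proof}
Write $P_k=\sum_{i,j}c_ic_j(u_i\cdot u_j)^k$. The second inequality holds because $P_4\ge\sum_jc_j^2\ge n^2/m$. For the first, we build a log-concave density and then convert it into a body.

\emph{The density.} Define
\[
\zeta(z)=e^{-z^2/2}-\frac1{\sqrt2}+\frac{z^2-1}{4\sqrt2},\qquad U(x)=\sum_jc_j\zeta(x\cdot u_j).
\]
Since $|\zeta''|\le0.9$, John's condition gives $\|\nabla^2U\|\le0.9$. So the density $p\propto e^{U(x)-|x|^2/2}$ is even and log-concave. By John's condition again, $p$ is proportional to
\[
e^{-a|x|^2/2}\prod_j\exp\big(c_je^{-(x\cdot u_j)^2/2}\big),\qquad a=1-\frac1{2\sqrt2}.
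\]
Expanding the outer exponentials in the product shows that $p$ is a mixture of centered Gaussians. If $X\sim p$, the density of $X\cdot u_j$ therefore has the form $f_j=\E\gamma_{v_j}$ for a positive random variable $v_j$.

Put $\Psi(v)=\E\zeta(\sqrt vZ)$. Then $\Psi(1)=\Psi'(1)=0$ and $\Psi''(v)=\frac34(1+v)^{-5/2}\le\frac1{2v^2}$. Hence $\Psi(v)\le\frac12(v-1-\log v)$ for all $v>0$. By Jensen's inequality,
\[
\log\big(\sqrt{2\pi}f_j(0)\big)\ge-\tfrac12\E\log v_j\ge\E\big[\zeta(X\cdot u_j)-\tfrac12(X\cdot u_j)^2\big]+\tfrac12 .
\]
We also have $h(X)=\E[\frac12|X|^2-U(X)]+\frac n2\log2\pi+\log\E e^{U(G)}$. Summing with the weights $c_j$ gives
\begin{equation}\label{eq:func}
h(X)+\sum_jc_j\log f_j(0)\ge\frac n2+\log\E e^{U(G)} .
\end{equation}

\emph{The gain.} Expand $\zeta$ in orthonormal Hermite polynomials, with coefficients $\zeta_k$. Only even $k\ge4$ occur, and $\zeta_4\ne0$ because $\Psi''(1)\ne0$. For these $k$ we have $0\le P_k\le P_4$. Thus $\E U(G)=0$, and
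\[
\E|\nabla U(G)|^2=\sum_kk\zeta_k^2P_k\ge cP_4,\qquad\E\|\nabla^2U(G)\|_{HS}^2=\sum_kk(k-1)\zeta_k^2P_k\le CP_4 .
\]
For $0<t\le\frac12$, the map $x\mapsto x+t\nabla U(x)$ is a diffeomorphism of $\R^n$. Change variables by this map and apply Jensen's inequality. With all derivatives evaluated at $G$, we obtain
\begin{align*}
\log\E e^{U(G)}&\ge\E\Big[U(G+t\nabla U)-tG\cdot\nabla U-\tfrac{t^2}2|\nabla U|^2+\log\det(I_n+t\nabla^2U)\Big]\\
&\ge(t-t^2)\,\E|\nabla U|^2-t^2\,\E\|\nabla^2U\|_{HS}^2 .
\end{align*}
The second line uses $\|\nabla^2U\|\le1$, the bound $\log(1+y)\ge y-y^2$ for $|y|\le\frac12$, and $\E\,G\cdot\nabla U=\E\Delta U$. A small absolute constant $t$ gives $\log\E e^{U(G)}\ge cP_4$.

\emph{The body.} Let $K$ have radial function $\big((n-1)\int_0^\infty r^{n-2}p(rv)\,dr\big)^{1/(n-1)}$ in the direction $v$. Since $p$ is even and log-concave, $K$ is a symmetric convex body by a theorem of Ball \cite{Bal}. Let $\|\cdot\|_K$ be its norm. Polar coordinates give
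\[
V_{n-1}(K\cap u_j^\perp)=f_j(0),\qquad V_n(K)=\frac{n-1}n\,\E\|X\|_K^{-1}.
\]
Apply Lemma \ref{lem:small}(a) to $K/t$ with $\delta=n^{-1/2}$. This yields $\Pb(\|X\|_K^{-1}\ge t)\le(t_0/t)^q$, where
\[
t_0=V_n(K)^{1/n}e^{-h(X)/n+\delta/2},\qquad q=\frac n{\sqrt n+1}>2 .
\]
Integrating over $t$ gives $V_n(K)\le t_0\,q/(q-1)$, and so $V_n(K)^{(n-1)/n}\le e^{-h(X)/n+C/\sqrt n}$. Combining this with \eqref{eq:func} completes the proof.
\end{proof}

Corollary \ref{cor:john} and Theorem \ref{thm:all} immediately bound the number of slices that are needed.

\begin{corollary}
Let $\delta>0$ be sufficiently small, and let $n\ge n_0(\delta)$. The least number of directions in a system that satisfies John's condition and has $\Lambda\le\frac12+\delta$ lies between $cn/\delta$ and $Cn/\delta^{5/4}$.
\end{corollary}

\section{Conclusion}\label{sec:end}

We have shown that $\alpha n$ random directions, for fixed large $\alpha$ and $n\to\infty$, lower the exponent in the inequality of Hao and Jog from $1$ to $\frac12$ plus a correction of exact order $\alpha^{-4/5}$. The upper bound plays the deficit in the entropy power inequality against the Fisher information of the smoothed body. The matching example is a ball carrying ridges at the scale where these two estimates balance.

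Several questions remain open. We have not determined the best possible \emph{designed} system: its correction lies between the orders $\alpha^{-1}$ and $\alpha^{-4/5}$. It would be interesting to know whether explicit systems, such as unions of mutually unbiased bases, achieve the random rate. Our arguments also keep $\alpha$ fixed and treat only hyperplanes. The rates for $\alpha$ growing with $n$, and for the slices of higher codimension allowed in \cite{HJ}, are left for future work.

\appendix

\section{Proof of Lemma \ref{lem:key}}\label{app:key}

The idea is to test $R$ points at once, where $R$ is a constant large enough to pay for a union bound over the functions. The class of functions is closed under translation, and $\ell_\psi$ is translation invariant. It therefore suffices to treat the centered ball $\mathcal B$ of radius $A\sqrt n$.

We first discretize. Given $T$ and $\delta'>0$, there is a finite family $\mathcal F$ of step functions with values in $[-1,1]$, all equal to $-1$ outside $[-T,T]$, with the following property. Every admissible $\psi$ has a minorant $\tilde\psi\in\mathcal F$ with $\tilde\psi\ge\psi-\delta'$ on $[-T,T]$. Let $x\in\mathcal B$. By \eqref{eq:frame}, at most $5A^2m/T^2$ of the numbers $x\cdot g_j$ lie outside $[-T,T]$, and $\sum_j|x\cdot u_j-x\cdot g_j|=o(n)$. We can thus choose $T$ and $\delta'$, independently of $n$, so that
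\[
\sum_j\tilde\psi_j(x\cdot g_j)\ge\sum_j\psi_j(x\cdot u_j)-\delta n .
\]
Since $\ell_{\tilde\psi}\le\ell_\psi$, every $x\in\mathcal B$ satisfying \eqref{eq:key} belongs to the set
\[
B=\Big\{x\in\mathcal B:\ \sum_j\big[\tilde\psi_j(x\cdot g_j)-\ell_{\tilde\psi_j}(\sigma)\big]\ge n\log\frac\sigma\rho\ \text{ for all }\sigma\in[\rho,A]\Big\}.
\]

Fix an integer $R$ with $\delta R>2+\alpha\log|\mathcal F|$. For $x_1,\dots,x_R\in\mathcal B$, let $\sigma_i\sqrt n$ be the distance from $x_i$ to the span of $x_1,\dots,x_{i-1}$. Then $\sigma_i\le A$. Given $x_1\cdot g_j,\dots,x_{i-1}\cdot g_j$, the variable $x_i\cdot g_j$ is Gaussian with variance $\sigma_i^2$. Successive conditioning shows that
\[
\mathcal E=\exp\Big(\sum_{i=1}^R\sum_{j=1}^m\big[\tilde\psi_j(x_i\cdot g_j)-\ell_{\tilde\psi_j}(\sigma_i)\big]\Big)
\]
has expectation at most $1$.

Let $\pi$ be the measure with density $\prod_i(2\pi e\sigma_i^2)^{-n/2}$ on the tuples in $\mathcal B^R$ with all $\sigma_i\ge\frac1{20}$. Its total mass is $e^{o(n)}$. To see this, integrate $x_R,x_{R-1},\dots$ in turn, splitting each vector along the span of the earlier ones. If that span has dimension $k<R$, the component in the span contributes at most $(2A\sqrt n)^k$. The unit ball of $\R^{n-k}$ has volume at most $(2\pi e/(n-k))^{(n-k)/2}$. Hence the orthogonal component contributes at most a polynomial in $n$ times $\int_{1/20}^A\sigma^{-k-1}d\sigma$. By Markov's inequality and a union bound, with high probability
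\begin{equation}\label{eq:markov}
\int\mathcal E\,d\pi\le e^n|\mathcal F|^m\qquad\text{for all }(\tilde\psi_j)\in\mathcal F^m .
\end{equation}

Suppose now that $V_n(B)>(2\pi e\rho^2)^{n/2}e^{\delta n}$. Consider the points of $\mathcal B$ within distance $\rho\sqrt n$ of a given subspace of dimension less than $R$. The same splitting shows that they have volume at most $e^{o(n)}(2\pi e\rho^2)^{n/2}$, which is less than $V_n(B)/2$ for large $n$. So the tuples in $B^R$ with all $\sigma_i\ge\rho$ have Lebesgue measure at least $(V_n(B)/2)^R$. On these tuples, $\mathcal E\ge\prod_i(\sigma_i/\rho)^n$. Therefore
\[
\int\mathcal E\,d\pi\ge\big(V_n(B)/2\big)^R(2\pi e\rho^2)^{-nR/2}\ge2^{-R}e^{\delta nR}.
\]
For large $n$ this contradicts \eqref{eq:markov}.\qed

\section{Proof of Lemma \ref{lem:var}}\label{app:var}

Let $\xi=\sqrt n\,G_1/|G|$, which has the law of $x\cdot u_j$ for every fixed $x\in\Sp$. Its density is bounded by an absolute constant, and $\E\xi^2=1$. Fix a function $\zeta$ with $\E e^{\zeta(\xi)}<\infty$. By Markov's inequality, with probability at least $1-e^{-n/\alpha}$,
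\[
\int e^{\sum_j\zeta(x\cdot u_j)}d\mu(x)\le e^{n/\alpha}\big(\E e^{\zeta(\xi)}\big)^m .
\]
Condition on directions for which this holds. Let $Y=\Sigma^{1/2}G$ and $W=\sqrt n\,Y/|Y|$. The Gibbs variational principle gives
\begin{equation}\label{eq:gibbs}
\sum_j\E\zeta(W\cdot u_j)\le D(W\|\mu)+m\log\E e^{\zeta(\xi)}+\frac n\alpha .
\end{equation}
The density of $W$ with respect to $\mu$ is $(\det\Sigma)^{-1/2}(|x|/|\Sigma^{-1/2}x|)^n$. Hence
\[
D(W\|\mu)\le n\,\E\log(|Y|/|G|)\le n\log\tau .
\]
We also have
\begin{equation}\label{eq:logs}
\E\log|W\cdot u_j|=\log\sigma_j+\E\log|Z|-\E\log\frac{|Y|}{\sqrt n}=\log\sigma_j+\E\log|\xi|-\E\log\frac{|Y|}{|G|}.
\end{equation}

For (a), take $\zeta(z)=\log(1+(b/|z|)^{9/10})$, so that $\E e^{\zeta(\xi)}\le1+Cb^{9/10}$. The variable $|Y|^2/(n\tau^2)$ is a convex combination of squared standard Gaussians. By concavity of the logarithm, $\E\log(|Y|/\sqrt n)\ge\log\tau+\E\log|Z|$. So \eqref{eq:logs} gives $\E\log|W\cdot u_j|\le\log(\sigma_j/\tau)$. Since $\zeta$ is a convex decreasing function of $\log|z|$, it follows that $\E\zeta(W\cdot u_j)\ge\zeta(\sigma_j/\tau)$. Substituting in \eqref{eq:gibbs} proves (a).

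For (b), take $\zeta(z)=-\frac1\alpha\log|z|$. Substitute \eqref{eq:logs} and $D(W\|\mu)\le n\,\E\log(|Y|/|G|)$ in \eqref{eq:gibbs}. The terms containing $Y$ cancel, leaving
\[
-\frac1m\sum_j\log\sigma_j\le\E\log|\xi|+\alpha\log\E|\xi|^{-1/\alpha}+\frac1\alpha .
\]
The moments $\E|\xi|^{\pm1/2}$ are bounded uniformly in $n$. A second order expansion of $t\mapsto\log\E|\xi|^{-t}$ on $[0,\frac13]$ therefore bounds the right hand side by $C/\alpha$.\qed

\section{Proof of Lemma \ref{lem:convex}}\label{app:convex}

Fix $x\in\Sp$. Write each $y\in\Sp$ as $y=(1-a)x+v$ with $v\perp x$, so that $0\le a\le2$ and $|y-x|^2=2an$. Call $x$ \emph{regular} if $F(x)\le n/8$ and
\begin{equation}\label{eq:regular}
F(y)\le F(x)+\nabla F(x)\cdot v+\frac{an}8+\frac1{n^2}\qquad\text{for all }y\in\Sp .
\end{equation}
We claim that, for small $\theta$ and large $n$, each fixed $x$ is regular with probability at least $1-e^{-2n}$.

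Put $z_j=x\cdot g_j$ and $\omega_j=(1+|z_j|/w)^{-1}$. For $b\in\R^n$, define
\[
R(b)=F(x+b)-F(x)-\nabla F(x)\cdot b=\sum_j\rho_j(b\cdot g_j),
\]
where $\rho_j(t)=\psi(z_j+t)-\psi(z_j)-\psi'(z_j)t$. We have
\[
|\rho_j'(t)|\le C\eta w^{-2}\omega_j|t| .
\]
For $|z_j|\le2w$, this follows from $|\psi''|\le C\eta/w^2$. For $|z_j|>2w$, the derivative $\rho_j'(t)$ vanishes unless $|t|\ge|z_j|/2$, and it is at most $C\eta/w$ in absolute value. Hence, for $|b|,|b'|\le r$,
\[
|\rho_j(b\cdot g_j)-\rho_j(b'\cdot g_j)|\le\Gamma\omega_j(Z_1^2+Z_2^2+Z_3^2),\qquad\Gamma=\frac{C\eta\,r|b-b'|}{nw^2}.
\]
Here the $Z_i$ are standard Gaussians that are jointly Gaussian with $z_j$. Each satisfies $Z_i^2\le z_j^2+Z_i'^2$ for a standard Gaussian $Z_i'$ independent of $z_j$. Thus
\[
\E\,\omega_j^2e^{Z_i^2/8}\le C\int_\R(1+|z|/w)^{-2}dz\le Cw .
\]
The $k$th absolute moment of the increment is therefore at most $(C\Gamma)^kk!\,w$ for $k\ge2$. Let $\bar R=R-\E R$. Bernstein's inequality \cite[Theorem 2.10]{BLM} gives
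\[
\Pb\Big(|\bar R(b)-\bar R(b')|>C\Gamma\big(\sqrt{mwt}+t\big)\Big)\le2e^{-t}.
\]

We now apply Dudley's chaining argument. For $k\ge1$, take a $2^{-k}r$-net of the ball of radius $r$ with at most $6^{kn}$ points, and take $\{0\}$ for $k=0$. Link each point at level $k$ to a nearest point at level $k-1$, and use $t=5kn$ for these links. By \eqref{eq:balance} and $\alpha w\ge1$, outside an event of probability $4e^{-3n}$ we have
\[
\sup_{|b|\le r}|\bar R(b)|\le\frac{C\eta r^2}{w^2}\sum_{k\ge1}2^{-k}\big(\sqrt{\alpha wk}+k\big)\le C\theta r^2 .
\]
Use this for the $O(\log n)$ dyadic radii between $1/n$ and $4\sqrt n$. It gives $|\bar R(b)|\le C\theta(|b|^2+n^{-2})$ for all $|b|\le2\sqrt n$.

Next, let $T=x\cdot\nabla F(x)=\sum_jz_j\psi'(z_j)$. The summands of $T$ and of $F(x)$ are bounded by $C\eta$, and vanish unless $|z_j|\le w$. By Chernoff's bound, at most $5mw$ indices have $|z_j|\le w$, outside an event of probability $e^{-3n}$. Then $F(x)$, $|T|$ and $|\E T|$ are all at most $C\eta mw=C\theta n$. Since $\E F(y)=\E F(x)$ and $\E\nabla F(x)\cdot v=0$, we have $\E R(y-x)=a\,\E T$. Therefore
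\[
F(y)-F(x)-\nabla F(x)\cdot v=\bar R(y-x)+a(\E T-T)\le C\theta(an+n^{-2}).
\]
This proves the claim.

By Markov's inequality, with high probability the points that are not regular have $\mu$-measure at most $e^{-n}$. Let $x$ be regular. Average \eqref{eq:regular} over $y$ and $-y$, and use that $F$ is even. The gradient terms cancel, giving $F(y)\le n/4+n^{-2}\le n/2$ for all $y\in\Sp$.

Define $\bar F$ on $\Sp$ by $e^{\bar F(x)/n}x\in\partial K$, so that $\bar F\le n/2$. For regular $x$, let $x^*$ be $x$ minus the component of $\nabla F(x)$ orthogonal to $x$. The inequality $1-t\le e^{-t}$ and \eqref{eq:regular} give, for all $y\in\Sp$,
\[
e^{F(y)/n}\,\frac{y\cdot x^*}n=e^{F(y)/n}\Big(1-a-\frac{\nabla F(x)\cdot v}n\Big)\le e^{(F(x)+n^{-2})/n}.
\]
This linear inequality extends to the convex hull $K$. Since $x\cdot x^*=n$, it yields $\bar F(x)\le F(x)+n^{-2}$. Consequently
\[
\frac{V_n(K)}{V_n(B)}=\int e^{\bar F}d\mu\le e^{1/n^2}\cZ(1)+e^{-n/2}.
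\]
The lemma follows because $\cZ(1)\ge1$.\qed

\section{Proof of Lemma \ref{lem:equator}}\label{app:equator}

Let $t\in[0,2]$, and put $M_t=\E e^{t\psi(Z)}\ge1$. Then $\E\cZ(t)=M_t^m$ and $\Var e^{t\psi(Z)}\le C\eta^2w$. Let $x,y\in\Sp$ have overlap $q=x\cdot y/n$. Since $\psi$ is even, the Hermite expansion gives
\[
\E e^{t\psi(x\cdot g_j)+t\psi(y\cdot g_j)}\le M_t^2+q^2\Var e^{t\psi(Z)} .
\]
By \eqref{eq:balance}, $m\eta^2w=\theta\eta n$. So for small $\theta$,
\begin{equation}\label{eq:second}
\E e^{tF(x)+tF(y)}\le(\E\cZ(t))^2\,e^{nq^2/8}.
\end{equation}
Under $\mu\otimes\mu$, the overlap has density proportional to $(1-q^2)^{(n-3)/2}$, with normalizing factor at most $C\sqrt n$. Hence $\E\cZ(t)^2\le C(\E\cZ(t))^2$. By the Paley-Zygmund inequality, $\cZ(t)\ge\frac12\E\cZ(t)$ with probability at least $c$.

Changing one $g_j$ changes $\log\cZ(t)$ by at most $2\eta$. The Efron-Stein inequality \cite{BLM} therefore gives $\Var\log\cZ(t)\le Cm\eta^2$. Combining these facts with Markov's inequality, we find that with high probability
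\begin{equation}\label{eq:annealed}
\log\cZ(t)=\log\E\cZ(t)+o(n).
\end{equation}
Taking $t=1$ and $t=2$ gives
\[
\log\cZ(2)-2\log\cZ(1)=m\log(M_2/M_1^2)+o(n)\le Cm\eta^2w+o(n)\le C\theta\eta n .
\]

The estimates \eqref{eq:second} and \eqref{eq:annealed} hold equally for $F_1$ and $\cZ_1$, with $t=\beta$. Let $\nu_1=e^{\beta F_1}\mu/\cZ_1$. For fixed $\delta>0$ and large $n$,
\[
\E\iint_{|q|>\delta}\frac{e^{\beta F_1(x)+\beta F_1(y)}}{\sqrt{1-q^2}}\,d\mu(x)\,d\mu(y)\le e^{-\delta^2n/4}(\E\cZ_1)^2 .
\]
Since $\delta$ is arbitrary and $\cZ_1\ge e^{-o(n)}\E\cZ_1$ with high probability, it follows that
\begin{equation}\label{eq:overlap}
\iint(1-q^2)^{-1/2}\,d\nu_1(x)\,d\nu_1(y)\to1\qquad\text{in probability.}
\end{equation}

Condition on $g_2,\dots,g_m$. The average of $\mu_1$ over $u_1$ is $\mu$, so $W_1$ has conditional mean $1$. The average of $\mu_1\otimes\mu_1$ is rotation invariant, and its overlap has density proportional to $(1-q^2)^{(n-4)/2}$. Its density with respect to $\mu\otimes\mu$ is therefore a constant multiple of $(1-q^2)^{-1/2}$. The constant is at most $1$, because both are probability measures. So the conditional second moment of $W_1$ is at most the integral in \eqref{eq:overlap}, and $W_1\to1$ in probability. The $W_j$ are identically distributed. By Markov's inequality, with high probability all but $o(m)$ of them are at least $1-o(1)$.\qed

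\end{document}
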